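# A Stochastic Maximum Principle for Mean-Field Systems without Differentiability in the Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the control of McKean–Vlasov equations with a possibly non-convex control set. The drift, the diffusion coefficient and the costs have bounded, uniformly continuous gradients in the state, but are only Lipschitz continuous in the law. The adjoint equation then becomes an inclusion. We prove Peng's second order inequality when the state gradients are Lipschitz and the metric on laws is dual to the functions with bounded Lipschitz gradient. This extends the theorem of Buckdahn, Li and Ma (Appl Math Optim 74:507–534, 2016), which assumes two derivatives in the law, with its second order adjoint equation corrected. The inequality can fail if the test functions only have Hölder gradients. For coefficients that are Lipschitz in the 1-Wasserstein distance, we obtain the adjoint inclusion and a first order maximum condition, provided the optimal state has conditional densities. At almost every time before the horizon, this proviso follows from non-degeneracy of the noise.

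**Keywords** Stochastic control · Maximum principle · McKean–Vlasov equation · Nonsmooth analysis

**Mathematics Subject Classification** 93E20 · 60H10 · 49J52 · 49N80

## 1 Introduction

This paper concerns necessary conditions of optimality for the system

$$
dX^u_t=b(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dt+\sigma(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dW_t,\qquad X^u_0=x_0, \tag{1.1}
$$

with the cost

$$
J(u)=\mathbb E\Big[\int_0^T f(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dt+h(X^u_T,\mathbb P_{X^u_T})\Big]. \tag{1.2}
$$

Here $\mathbb P_\xi$ is the law of $\xi$. The control takes values in a set $U$ that need not be convex.

For coefficients independent of the law, the maximum principle is due to Peng [13]. Buckdahn, Djehiche and Li [2] allowed dependence on the mean. Buckdahn, Li and Ma [3] treated general dependence on the law, assuming that all derivatives of order one and two in the state and the measure are bounded and Lipschitz. With regularity of the same kind, Spille and Stannat gave a new proof [14] and an extension to common noise [15].

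Many interactions have no derivative in the law at all. Consider coefficients $\tilde\phi(t,x,S(\mu),a)$, with $\tilde\phi$ Lipschitz in its third argument, in the following two cases.

(a) $S(\mu)$ is the integral of a function with bounded Lipschitz gradient, or a supremum of such integrals with uniform bounds. This covers thresholds, saturation and worst-case criteria.

(b) $S(\mu)$ is the 1-Wasserstein distance to a target, an expected shortfall, or a mean absolute deviation.

The points of non-differentiability cannot be ignored, since an optimal flow of laws may stay on them at all times (Example 3.8).

Our main result, Theorem 3.5, uses no derivative in the law. With $H=b\cdot p+\sigma\cdot q-f$, it provides deterministic functions $\psi_t$ on the state space such that

$$
\psi_t\in\partial\Big(\mu\mapsto-\mathbb E\big[H(t,X^*_t,\mu,u^*_t,p_t,q_t)\big]\Big)(\mathbb P_{X^*_t}). \tag{1.3}
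$$

Here $\partial$ is a subdifferential of Michel–Penot type [12], and $(p,q)$ solves the classical adjoint equation with $f+\psi_t$ in place of $f$. The terminal cost is treated in the same way. The optimal control also minimizes this modified cost when the law in the coefficients is frozen.

In case (a), if the state gradients are bounded and Lipschitz, we obtain Peng's inequality. In case (b), under a density condition, we obtain the maximum condition among control values that leave $\sigma$ unchanged. Example 3.9 shows that the metric required for Peng's inequality is optimal in the Hölder scale. Common noise is not considered.

The main difficulty is that (1.3) is self-referential: the set on the right depends on $(p,q)$, hence on $\psi$. Moreover, a single $\psi$ must work against all competing controls, and there is no linear variational equation to dualize. We select the subgradient and the perturbation together, by a fixed point argument. This rests on two compactness properties, Lemmas 4.3 and 5.2.

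Several ingredients come from earlier work. We perturb the control on an event of small probability, as Höfer and Soner [8] do. They show that minimizers solve a problem with frozen law when the costs are differentiable, and they allow law-dependent dynamics under an invertibility condition. Adjoint inclusions in deterministic control go back to Clarke [6]. Halkin [7] used fixed points to prove multiplier rules, and Ioffe [9] proved a multiplier rule with Michel–Penot subdifferentials. Krylov's estimate was used for coefficients that are nonsmooth in the state in [1]. On Wasserstein space, Urrea and Treumún [16] treat deterministic problems with nonsmooth costs and constraints and a differentiable velocity field. We know of no earlier Peng-type principle for a drift and a diffusion coefficient that are non-differentiable in the law.

Section 2 introduces the metrics and the subdifferential. Section 3 states the theorem and compares it with [3]. Section 4 constructs the perturbations, Sect. 5 expands the cost, and Sect. 6 completes the proof.

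## 2 Preliminaries

Let $W$ be a $d'$-dimensional Brownian motion on a complete probability space. Let $\mathcal F_0$ be a σ-field independent of $W$, possibly trivial, and let $\mathbb F=(\mathcal F_t)$ be the augmented filtration generated by $\mathcal F_0$ and $W$. We write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$, and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. A dot denotes the Euclidean product of vectors or matrices, and $A[y]=y^\top Ay$.

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. The Wasserstein distances are $\mathcal W_1$ and $\mathcal W_2$, and $\langle\psi,\mu\rangle=\int\psi\,d\mu$. To handle running and terminal terms together, we put
$$\pi(dt)=dt+\delta_T(dt)\quad\text{on }[0,T].$$
For a Lipschitz function $\psi$, $\nabla\psi$ is its gradient where this exists, and $0$ elsewhere.

**Definition 2.1** Let $\mathcal B_0$ be the set of 1-Lipschitz functions $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)=0$. For $0<\alpha\le1$, let $\mathcal B_\alpha$ consist of the differentiable $\psi\in\mathcal B_0$ with $|\nabla\psi(x)-\nabla\psi(y)|\le|x-y|^\alpha$. A *test class of order* $\alpha\in[0,1]$ is a nonempty convex set $\mathcal K=-\mathcal K\subset\mathcal B_\alpha$ that is closed under locally uniform convergence.

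By the Arzelà–Ascoli theorem, $\mathcal K$ is compact for this convergence. For a function $\psi$, and a multiple $\theta$ of a difference of two elements of $\mathcal P_2$, set
$$
\|\psi\|=\inf\{c>0:\psi\in c\mathcal K\}\in[0,\infty],\qquad |\theta|_*=\sup_{\psi\in\mathcal K}\langle\psi,\theta\rangle .
$$
Then $|\mu-\nu|_*\le\mathcal W_1(\mu,\nu)$, with equality when $\mathcal K=\mathcal B_0$. We call $F:\mathcal P_2\to\mathbb R$ *$c$-Lipschitz* if $|F(\mu)-F(\nu)|\le c|\mu-\nu|_*$.

The next definition adapts that of [12] to the convex cone $\mathcal T_\mu=\{r(\nu-\mu):r\ge0,\ \nu\in\mathcal P_2\}$.

**Definition 2.2** For Lipschitz $F$ and $\theta\in\mathcal T_\mu$, put
$$
F^\diamond(\mu;\theta)=\sup_{\theta'\in\mathcal T_\mu}\limsup_{\varepsilon\downarrow0}\frac{F(\mu+\varepsilon\theta'+\varepsilon\theta)-F(\mu+\varepsilon\theta')}{\varepsilon},
$$
$$
\partial F(\mu)=\{\psi:\ \|\psi\|<\infty,\ \ \langle\psi,\theta\rangle\le F^\diamond(\mu;\theta)\text{ for all }\theta\in\mathcal T_\mu\}.
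$$

If the directional derivative of $F$ at the single point $\mu$ exists and is linear, then it equals $F^\diamond(\mu;\cdot)$.

**Lemma 2.3** *Let $F$ be $c$-Lipschitz.*

(i) *$F^\diamond(\mu;\cdot)$ is sublinear and $c$-Lipschitz on $\mathcal T_\mu$. If $F-G$ is $c'$-Lipschitz, then $|F^\diamond(\mu;\theta)-G^\diamond(\mu;\theta)|\le c'|\theta|_*$.*

(ii) *For each $\theta\in\mathcal T_\mu$ there is $\psi\in\partial F(\mu)$ with $\|\psi\|\le c$ and $\langle\psi,\theta\rangle=F^\diamond(\mu;\theta)$.*

(iii) *If $\varepsilon_n\downarrow0$, $\mu+\varepsilon_n\theta_n\in\mathcal P_2$, and $\{\theta_n\}$ is totally bounded for $|\cdot|_*$, then*
$$
\limsup_n\Big\{\frac{F(\mu+\varepsilon_n\theta_n)-F(\mu)}{\varepsilon_n}-F^\diamond(\mu;\theta_n)\Big\}\le0 .
$$

*Proof* (i) For subadditivity in $\theta_1,\theta_2$, add and subtract $F(\mu+\varepsilon\theta'+\varepsilon\theta_1)$ and note that $\theta'+\theta_1\in\mathcal T_\mu$. The other assertions follow directly from the definition.

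(ii) On the vector space $V=\mathcal T_\mu-\mathcal T_\mu$, the function
$$\eta\mapsto\inf_{\theta'\in\mathcal T_\mu}\{F^\diamond(\mu;\theta')+c|\eta-\theta'|_*\}$$
is finite and sublinear. It extends $F^\diamond(\mu;\cdot)$ and is at most $c|\eta|_*$. The Hahn–Banach theorem gives a linear minorant $\ell$ that agrees with it at $\theta$.

The image of $c\mathcal K$ in the algebraic dual of $V$ is convex and compact for pointwise convergence, and its support function is $c|\cdot|_*$. By the separation theorem it contains $\ell$.

(iii) Choose a finite $\eta$-net in $\{\theta_n\}$. For each fixed point of the net the inequality holds, by taking $\theta'=0$ in Definition 2.2. The upper limit is therefore at most $2c\eta$. □

## 3 Problem Formulation

Fix $x_0\in L^2(\mathcal F_0;\mathbb R^d)$ and a nonempty set $U\subset\mathbb R^k$. The coefficients may be random. For fixed $(x,\mu)$, we assume that $b,\sigma,f$ are measurable for the product of the progressive σ-field and $\mathcal B(U)$, and that $h$ is $\mathcal F_T$-measurable and integrable.

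A progressive $U$-valued process $u$ is *admissible*, written $u\in\mathcal U_{ad}$, if
$$
\mathbb E\int_0^T\big(|u_t|^2+|b(t,0,\delta_0,u_t)|^2+|\sigma(t,0,\delta_0,u_t)|^2+|f(t,0,\delta_0,u_t)|\big)dt<\infty .
$$

We fix two test classes $\mathcal K,\mathcal K'$ and put $\mathcal K_t=\mathcal K$ for $t<T$ and $\mathcal K_T=\mathcal K'$. For objects attached to time $t$, the symbols $\|\cdot\|$, $|\cdot|_*$ and $\partial$ refer to $\mathcal K_t$. In particular, $h$ is attached to $\mathcal K'$.

**Assumption 3.1** There are a constant $L$ and a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that each $\phi=b,\sigma,f,h$ satisfies the following, uniformly in the variables not displayed:

(i) $\phi$ is differentiable in $x$, with $|\phi_x|\le L$ and $|\phi_x(x)-\phi_x(x')|\le\varpi(|x-x'|)$;

(ii) $|\phi(\mu)-\phi(\nu)|\le L|\mu-\nu|_*$.

Then (1.1) has a unique square integrable solution and $J$ is finite. Let $u^*$ minimize $J$ over $\mathcal U_{ad}$, and put $X^*=X^{u^*}$ and $\mu^*_t=\mathbb P_{X^*_t}$.

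**Assumption 3.2** For $\pi$-a.e. $t$, either $\mathcal K_t$ has positive order, or the following holds:

$(D_t)$ For every rational $s\in[0,t)$, the conditional law of $X^*_t$ given $\mathcal F_s$ has a Lebesgue density almost surely.

The next condition implies Assumption 3.2. It is needed only for the second order inequality.

**Assumption 3.3** Both test classes have order 1, and $b_x,\sigma_x,f_x,h_x$ are $L$-Lipschitz in $x$.

*Remark 3.4* If $\sigma\sigma^\top$ is invertible $dt\otimes d\mathbb P$-a.e. along the optimal pair, then $(D_t)$ holds for a.e. $t<T$. Indeed, Krylov's estimate [11, Sect. 2.2] and localization show that an Itô process with a.e. invertible diffusion matrix spends no time in a Lebesgue-null subset of $[0,T]\times\mathbb R^d$. Apply this to $(X^*_t)_{t\ge s}$ under the conditional law given $\mathcal F_s$, and use Fubini's theorem.

In this case $b,\sigma,f$ may be merely $\mathcal W_1$-Lipschitz. To allow the same for $h$ we require $(D_T)$. By Girsanov's theorem it holds, for instance, when $\sigma$ is constant and invertible and $b$ is bounded.

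**The Hamiltonian** Set
$$H(t,x,\mu,a,p,q)=b(t,x,\mu,a)\cdot p+\sigma(t,x,\mu,a)\cdot q-f(t,x,\mu,a).$$
We write $\phi(t)$ and $\phi_x(t)$ for values along the optimal pair, and $\sigma^j$ for the columns of $\sigma$. For $a\in U$, put $\delta\phi(t,a)=\phi(t,X^*_t,\mu^*_t,a)-\phi(t)$.

A *multiplier* is a Borel function $(t,x)\mapsto\psi_t(x)$ with $\int\|\psi_t\|^2\pi(dt)<\infty$. Let $\bar X^u$ solve (1.1) with $\mathbb P_{X^u_t}$ replaced by $\mu^*_t$, so that $\bar X^{u^*}=X^*$. Define
$$
J^\psi(u)=\mathbb E\Big[\int_0^Tf(t,\bar X^u_t,\mu^*_t,u_t)\,dt+h(\bar X^u_T,\mu^*_T)+\int\psi_t(\bar X^u_t)\,\pi(dt)\Big].
$$

**First order adjoint equation** For a multiplier $\psi$, let $(p,q)=(p^\psi,q^\psi)$ be the unique square integrable solution of the linear backward equation

$$
\begin{cases}
dp_t=-\big\{b_x(t)^\top p_t+\sum_j\sigma^j_x(t)^\top q^j_t-f_x(t)-\nabla\psi_t(X^*_t)\big\}dt+q_t\,dW_t,\\
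p_T=-h_x(T)-\nabla\psi_T(X^*_T).
\end{cases} \tag{3.1}
$$

See [17, Chap. 7] for well-posedness and the usual $L^2$ estimates. Put $\delta H=\delta b\cdot p+\delta\sigma\cdot q-\delta f$, and

$$
F^\psi_t(\mu)=-\mathbb E[H(t,X^*_t,\mu,u^*_t,p_t,q_t)]\quad(t<T),\qquad F^\psi_T(\mu)=\mathbb E[h(X^*_T,\mu)].
$$

For $\pi$-a.e. $t$, this function is finite and $c^\psi(t)$-Lipschitz, where
$$c^\psi(t)=L(1+\mathbb E|p_t|+\mathbb E|q_t|)\quad(t<T),\qquad c^\psi(T)=L.$$

**Second order adjoint equation** Put
$$
\Phi_t(x)=\psi_t(x)-H(t,x,\mu^*_t,u^*_t,p_t,q_t)\quad(t<T),\qquad \Phi_T(x)=\psi_T(x)+h(x,\mu^*_T),
$$
$$
R_t(y)=\Phi_t(X^*_t+y)-\Phi_t(X^*_t)-\nabla\Phi_t(X^*_t)\cdot y .
$$
An *upper Hessian* is a progressive, symmetric matrix valued process $A\in L^2(\pi\otimes\mathbb P)$ such that, $\pi\otimes\mathbb P$-a.e.,
$$R_t(y)\le\tfrac12A_t[y]+o(|y|^2)\quad\text{as }y\to0.$$
This is the second order superdifferential used in [17, Chaps. 4, 5].

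Under Assumption 3.3, $\nabla\Phi_t$ has a Lipschitz constant in $L^2(\pi\otimes\mathbb P)$, so upper Hessians exist. One may take $A_t=\nabla^2\Phi_t(X^*_t)$ wherever this derivative exists. Given $A$, let $(P,Q)$ be the square integrable solution of

$$
\begin{cases}
dP_t=-\Big\{b_x^\top P_t+P_tb_x+\sum_j\big(\sigma_x^{j\top}P_t\sigma^j_x+\sigma_x^{j\top}Q^j_t+Q^j_t\sigma^j_x\big)-A_t\Big\}dt+\sum_jQ^j_t\,dW^j_t,\\
P_T=-A_T .
\end{cases} \tag{3.2}
$$

**Theorem 3.5** (Stochastic Maximum Principle) *Let $u^*$ be optimal, and let Assumptions 3.1 and 3.2 hold. Then there is a multiplier $\psi$ with the following properties.*

(i) *$\psi_t\in\partial F^\psi_t(\mu^*_t)$ for $\pi$-a.e. $t$.*

(ii) *$J^\psi(u^*)\le J^\psi(u)$ for every $u\in\mathcal U_{ad}$.*

(iii) *For every $a\in U$, we have $\delta H(t,a)\le0$ for $dt\otimes d\mathbb P$-a.e. $(t,\omega)$ such that $\delta\sigma(t,a)=0$.*

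(iv) *If Assumption 3.3 holds, then for every upper Hessian $A$ and every $a\in U$,*
$$
\delta H(t,a)+\tfrac12\operatorname{tr}\big(\delta\sigma(t,a)^\top P_t\,\delta\sigma(t,a)\big)\le0,\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{3.3}
$$

When a first derivative in the law exists along the optimal flow, the multiplier is explicit.

**Corollary 3.6** *In the setting of Theorem 3.5, suppose that each scalar component $\phi$ of $b,\sigma,f,h$ admits a measurable family $\phi'_t(\omega,\cdot)\in L\mathcal K_t$ such that, almost everywhere,*
$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big[\phi(t,X^*_t,\mu^*_t+\varepsilon\theta,u^*_t)-\phi(t)\big]=\langle\phi'_t,\theta\rangle\qquad\text{for all }\theta\in\mathcal T_{\mu^*_t}.
$$
*Then the multiplier can be chosen so that*
$$
\psi_t(y)=\mathbb E[f'_t(y)-p_t\cdot b'_t(y)-q_t\cdot\sigma'_t(y)]\quad(t<T),\qquad\psi_T(y)=\mathbb E[h'_T(y)]. \tag{3.4}
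$$

*Proof* Take $\psi$ from the theorem, and let $\bar\psi$ be the right side of (3.4). It is a multiplier, and dominated convergence gives $(F_t^\psi)^\diamond(\mu^*_t;\theta)=\langle\bar\psi_t,\theta\rangle$.

Taking $\theta=\delta_y-\mu^*_t$ in (i) gives
$$(\bar\psi_t-\psi_t)(y)\ge\langle\bar\psi_t-\psi_t,\mu^*_t\rangle\qquad\text{for all }y.$$
Thus $X^*_t$ is a.s. a minimum point of $\bar\psi_t-\psi_t$, and $\nabla\bar\psi_t(X^*_t)=\nabla\psi_t(X^*_t)$ a.s. The two multipliers therefore have the same adjoint process. Also,
$$J^{\bar\psi}(u)-J^{\bar\psi}(u^*)\ge J^\psi(u)-J^\psi(u^*)\ge0.$$
Hence $\bar\psi$ satisfies (i) and (ii). In Sect. 6, (iii) and (iv) are deduced from (ii) alone. □

*Remark 3.7* (i) Suppose that $\phi_x$ and the Lions derivative $\partial_\mu\phi$ are bounded and Lipschitz, uniformly in the control, as in Assumption 3.2 of [3]. By [4, Sect. 5.4.1], there is a continuous $\phi'(\mu,y)$ with $\nabla_y\phi'=\partial_\mu\phi$ and
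$$\phi(\nu)-\phi(\mu)=\int_0^1\langle\phi'(\mu+r(\nu-\mu),\cdot),\nu-\mu\rangle\,dr.$$
So this first order assumption already implies all three of ours, with $\mathcal K=\mathcal K'=\mathcal B_1$. Corollary 3.6 applies, and (3.1) becomes equation (3.11) of [3].

If $\phi_{xx}$ and $\partial_y\partial_\mu\phi$ also exist, we may take, in the notation of [3],
$$A_t=-H_{xx}(t)-\tilde{\mathbb E}[\tilde H^*_{\mu y}(t)],\qquad A_T=h_{xx}(T)+\tilde{\mathbb E}[\tilde h^*_{\mu y}(T)].$$
Then (3.3) is inequality (3.15) of [3], with $P$ given by (3.2).

(ii) Equation (3.13) of [3] contains further terms in $\partial_\mu b$ and $\partial_\mu\sigma$. They are also absent from the second order equation of [14]; see Remark 4.1 there. These terms must be dropped, as the following example shows.

In dimension one, take $T=1$, $x_0=0$, $U=\{0,1\}$, and
$$b=\sin\Big(\int y\,\mu(dy)\Big),\qquad\sigma=a,\qquad f=a^2/2,\qquad h=\cos x.$$
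Every control gives $\mathbb EX^u_t=0$. Hence $J(u)=\mathbb E[\cos X^u_1+|X_1^u|^2/2]\ge1=J(0)$. At $u^*=0$ we have $p=q=0$, and the inequality reads $P_t\le1$. Equation (3.2) gives $P\equiv1$, whereas (3.13) of [3] gives $P_t=e^{2(1-t)}$.

*Example 3.8* Let $d=d'=2$, $T=1$, $x_0=0$, $U=\{0,1,2\}$ and $|\kappa|\le1/4$. With $e(t,\mu)=\int\cos y_1\,\mu(dy)-e^{-t/2}$, put
$$
b=0,\qquad\sigma=\operatorname{diag}\big(a,\,1+|e(t,\mu)|\big),\qquad f=-\kappa\cos x_1,\qquad h=-\cos x_2 .
$$
All assumptions hold with $\mathcal K=\{c(\cos y_1-1):|c|\le1\}$ and $\mathcal K'=\{0\}$. Writing $z=\int_0^1|e(t,\mathbb P_{X^u_t})|dt\le2$, we have
$$J(u)-J(1)\ge e^{-1/2}(1-e^{-z})-|\kappa|z\ge0.$$
So $u^*\equiv1$ is optimal, and $\sigma$ is non-differentiable at $\mu^*_t$ for every $t>0$.

Here $\mathbb Eq^{22}_t=-e^{-1/2}$. Condition (i) therefore says that $\psi_t=c_t(\cos y_1-1)$ with $|c_t|\le e^{-1/2}$. With $A=\nabla^2\Phi$, one finds
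$$q^{11}_t=P^{11}_t=\cos W^1_t\int_t^1(c_s-\kappa)e^{-(s-t)/2}ds.$$
Inequality (3.3) becomes $(a^2-1)P^{11}_t\le0$ for $a=0,2$, which forces $c_t=\kappa$ a.e. The multiplier is thus unique. It lies strictly between the values $\pm e^{-1/2}$ given by the two smooth branches of $\sigma$.

*Example 3.9* Order 1 in Assumption 3.3 cannot be replaced by any $\alpha\in(0,1)$. Put $r=1+\alpha$. Let $g(y)=|y|^r$ for $|y|\le1$ and $g(y)=r|y|-r+1$ otherwise. In dimension one, take $T=1$, $x_0=0$, $U=[-1,1]$, and
$$b=0,\qquad\sigma=a,\qquad f=a^2-c|a|^r,\qquad h=\langle g,\mu\rangle.$$
These coefficients do not depend on $x$. Assumptions 3.1 and 3.2 hold with $\mathcal K=\mathcal K'=\mathcal B_\alpha$.

For small $c>0$, the inequalities of Doob, Burkholder–Davis–Gundy and Jensen give $\mathbb E|X^u_1|^r\ge c\,\mathbb E\int_0^1|u_t|^rdt$ for all $u$. Since $g(y)+y^2\ge|y|^r$, the control $u^*=0$ is optimal. Inequality (3.3) would read
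$$q_ta+c|a|^r+(P_t/2-1)a^2\le0.$$
No real numbers $q_t,P_t$ satisfy this for all small rational $a$ of both signs.

## 4 Variational Equations

Assumptions 3.1 and 3.2 hold from now on. Fix $u^1,\dots,u^N\in\mathcal U_{ad}$ and put $u^0=u^*$. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^N$. For $\varepsilon\in(0,1)$ and $\lambda\in\Sigma$, set $w_0=1-\varepsilon$ and $w_i=\varepsilon\lambda_i$ for $i\ge1$.

We consider a population in which a fraction $w_i$ uses the control $u^i$:

$$
dX^i_t=b(t,X^i_t,m_t,u^i_t)dt+\sigma(t,X^i_t,m_t,u^i_t)dW_t,\quad X^i_0=x_0,\qquad m_t=m_t^{\varepsilon,\lambda}=\sum_{i=0}^Nw_i\mathbb P_{X^i_t}. \tag{4.1}
$$

This Lipschitz system has a unique solution. Its cost is
$$I(\varepsilon,\lambda)=\sum_iw_i\mathbb E\xi^i,\qquad \xi^i=\int_0^Tf(t,X^i_t,m_t,u^i_t)dt+h(X^i_T,m_T).$$
Put $Y=X^0-X^*$. Constants denoted by $C$ may depend on the controls $u^i$, but not on $\varepsilon$ or $\lambda$.

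**Lemma 4.1** *For all $i$, all $s\le t$ and all $\lambda,\lambda'\in\Sigma$,*
$$
\big\|\sup_t|X^i_t-\bar X^{u^i}_t|\big\|_4+\sup_t\mathcal W_1(m_t,\mu^*_t)\le C\varepsilon,\qquad\|Y_t-Y_s\|_2\le C\varepsilon\sqrt{t-s},
$$
$$
\sup_t\mathcal W_1(m^{\varepsilon,\lambda}_t,m^{\varepsilon,\lambda'}_t)\le C|\lambda-\lambda'| .
$$

*Proof* We have $\mathcal W_1(m_t,\mu^*_t)\le\max_i\mathbb E|X^i_t-\bar X^{u^i}_t|+C\varepsilon$. Gronwall's lemma in $L^2$ then gives $\mathcal W_1(m_t,\mu_t^*)\le C\varepsilon$.

Consequently, the drift and diffusion coefficients of $X^i-\bar X^{u^i}$ are bounded by $L|X^i-\bar X^{u^i}|+C\varepsilon$. This yields the $L^4$ estimate and the estimate of $Y_t-Y_s$.

The last bound follows in the same way from $\mathcal W_1(m_t,m'_t)\le\max_i\mathbb E|X^i_t-X'^i_t|+C|\lambda-\lambda'|$, where primes refer to $\lambda'$. □

**Lemma 4.2** *We have $I(\varepsilon,\lambda)\ge J(u^*)$.*

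*Proof* Let $t_n=T/n$, and choose a partition $G^0_n,\dots,G^N_n\in\sigma(W_{t_n})$ with $\mathbb P(G^i_n)=w_i$. For $n\ge l$, these events are independent of $\mathcal F_0\vee\sigma(W_t-W_{t_l}:t_l\le t\le T)$. The latter σ-fields increase to $\mathcal F_T$, up to null sets. Hence
$$
\mathbb E[\mathbf 1_{G^i_n}\xi]\to w_i\mathbb E\xi\qquad\text{for all }\xi\in L^1(\mathcal F_T). \tag{4.2}
$$

Put $\hat X^n=\sum_i\mathbf 1_{G^i_n}X^i$. By (4.2), $\mathcal W_2(\mathbb P_{\hat X^n_t},m_t)\to0$ for each $t$, boundedly in $t$.

Let $v^n$ equal $u^*$ on $[0,t_n]$ and $u^i$ on $(t_n,T]\times G^i_n$. This control is admissible. On $[t_n,T]$, the process $\hat X^n$ is adapted and solves the state equation with control $v^n$ and law argument $m_t$. Moreover, $X^{v^n}_{t_n}-\hat X^n_{t_n}\to0$ in $L^2$. Gronwall's lemma gives $\sup_{t\ge t_n}\|X^{v^n}_t-\hat X^n_t\|_2\to0$.

Therefore $J(v^n)-\sum_i\mathbb E[\mathbf 1_{G^i_n}\xi^i]\to0$. By (4.2), $J(v^n)\to I(\varepsilon,\lambda)$, and the claim follows from the optimality of $u^*$. □

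The next lemma takes the place of a Taylor expansion in the measure. For $M>0$, put
$$
\mathcal Z_t(M)=\big\{\zeta\in L^2(\mathcal F_t;\mathbb R^d):\ \|\zeta\|_2\le M,\ \ \|\zeta-\mathbb E_s\zeta\|_2\le M\sqrt{t-s}\text{ for all }s<t\big\}.
$$
By Lemma 4.1, $Y_t/\varepsilon\in\mathcal Z_t(M)$ for some $M$ independent of $t,\varepsilon,\lambda$.

**Lemma 4.3** *Let $t>0$ satisfy one of the two alternatives in Assumption 3.2.*

(i) *Uniformly in $\psi\in\mathcal K_t$ and $\zeta\in\mathcal Z_t(M)$,*
$$\mathbb E[\psi(X^*_t+\varepsilon\zeta)-\psi(X^*_t)-\varepsilon\nabla\psi(X^*_t)\cdot\zeta]=o(\varepsilon).$$
*The left side is at most $2M\varepsilon$ in absolute value.*

(ii) *If $\varepsilon_n\downarrow0$ and $\lambda^n\in\Sigma$, then the sequence $\theta_n=(m_t^{\varepsilon_n,\lambda^n}-\mu^*_t)/\varepsilon_n$ is totally bounded for $|\cdot|_*$.*

*Proof* (i) The bound $2M\varepsilon$ holds because $\psi$ is 1-Lipschitz. If the order is $\alpha>0$, the expression is at most $(\varepsilon M)^{1+\alpha}$ in absolute value.

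Under $(D_t)$, fix a rational $s<t$ and let $\rho$ be the conditional density of $X_t^*$ given $\mathcal F_s$. Replacing $\zeta$ by $\zeta'=\mathbb E_s\zeta$ changes the expression by at most $2\varepsilon M\sqrt{t-s}$. Put
$$\kappa(r)=\sup_{|y|\le r}\|\rho(\cdot-y)-\rho\|_{L^1}.$$
Then $\kappa\le2$, and $\kappa(0+)=0$ a.s. For every $y$,
$$
\int[\psi(x+y)-\psi(x)-\nabla\psi(x)\cdot y]\rho(x)dx=\int_0^1\!\!\int\nabla\psi(x)\cdot y\,[\rho(x-ry)-\rho(x)]\,dx\,dr .
$$
Conditioning on $\mathcal F_s$, we bound the absolute value of the expression with $\zeta'$ by
$$\varepsilon\,\mathbb E[|\zeta'|\kappa(\varepsilon|\zeta'|)]\le\varepsilon\big(M\|\kappa(\sqrt\varepsilon)\|_2+2M^2\sqrt\varepsilon\big).$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $s\uparrow t$.

(ii) By (i) and Lemma 4.1, there are $\zeta_n\in\mathcal Z_t(M)$ such that, uniformly in $\psi\in\mathcal K_t$,
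$$
\langle\psi,\theta_n\rangle=\mathbb E[\nabla\psi(X^*_t)\cdot\zeta_n]+\sum_{i=1}^N\lambda^n_i\,\mathbb E[\psi(\bar X^{u^i}_t)-\psi(X^*_t)]+o(1).
$$
The second term ranges over a bounded finite dimensional set of functions on $\mathcal K_t$. By the Arzelà–Ascoli theorem, it suffices to show that the first term is equicontinuous on the compact set $\mathcal K_t$.

Let $\psi_j\to\psi$ in $\mathcal K_t$. The gradients converge pointwise if the order is positive, and weakly-$*$ in $L^\infty(\mathbb R^d)$ in any case. Put $g_j=(\nabla\psi_j-\nabla\psi)(X^*_t)$. Under either alternative, $\mathbb E_sg_j\to0$ a.s. and boundedly, for rational $s<t$. Now
$$
\sup_n|\mathbb E[g_j\cdot\zeta_n]|\le M\|\mathbb E_sg_j\|_2+2M\sqrt{t-s}.
$$
Letting $j\to\infty$ and then $s\uparrow t$ proves equicontinuity. □

## 5 Main Estimates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Each test class is compact in $L^2(\gamma)$, so $\|\cdot\|$ is convex and lower semicontinuous on that space. We regard multipliers as elements of the separable Hilbert space $\mathbb M=L^2(\pi;L^2(\gamma))$. Conversely, an element of $\mathbb M$ with $\int\|\psi_t\|^2\pi(dt)<\infty$ is represented by a multiplier, namely the limit of its mollifications in $x$.

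For $\beta,R>0$, put
$$
\mathcal C=\Big\{\psi\in\mathbb M:\ \|\psi_T\|\le L,\ \ \int_0^Te^{\beta t}\|\psi_t\|^2dt\le R\Big\}.
$$
This set is convex and bounded, and it is closed by Fatou's lemma. We give it the weak topology, in which it is compact and metrizable.

**Lemma 5.1** *One can choose $\beta,R$ so that, whenever $\psi\in\mathcal C$, every multiplier $\psi'$ with $\|\psi'_t\|\le c^\psi(t)$ $\pi$-a.e. belongs to $\mathcal C$. The pairs $(p^\psi,q^\psi)$, $\psi\in\mathcal C$, are bounded in $L^2(dt\otimes d\mathbb P)$.*

*Proof* Apply Itô's formula to $e^{\beta t}|p_t|^2$. Use $|p_T|\le2L$ and $2|p|\,\|\psi_t\|\le\frac\beta2|p|^2+\frac2\beta\|\psi_t\|^2$. For large $\beta$ this gives
$$\mathbb E\int_0^Te^{\beta t}(|p_t|^2+|q_t|^2)dt\le C_\beta+4R/\beta,$$
with $C_\beta$ independent of $R$. Hence $\int_0^Te^{\beta t}c^\psi(t)^2dt\le C'_\beta+12L^2R/\beta$. Choose such a $\beta\ge24L^2$, and then $R\ge2C'_\beta$. □

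We keep these values of $\beta$ and $R$. The next lemma turns weak convergence of multipliers into strong convergence of adjoint processes.

**Lemma 5.2** *Let $\psi^n\to\psi$ in $\mathcal C$.*

(i) *For each Borel set $B\subset[0,T]$ and each Borel flow $(\nu_t)$ in $\mathcal P_2$ with bounded second moments, $\int_B\langle\psi^n_t-\psi_t,\nu_t\rangle\pi(dt)\to0$. In particular, $J^{\psi^n}(u)\to J^\psi(u)$ for each $u\in\mathcal U_{ad}$.*

(ii) *There are functions $\eta_n\to0$ in $L^1(\pi)$ such that $F^{\psi^n}_t-F^\psi_t$ is $\eta_n(t)$-Lipschitz and $|c^{\psi^n}(t)-c^\psi(t)|\le\eta_n(t)$.*

*Proof* (i) Let $\varphi_r$ be a smooth even probability density supported in $\{|x|\le r\}$, and put $S_rg=(g*\varphi_r)\mathbf 1_{\{|x|\le1/r\}}$. The map $\psi\mapsto\int_B\langle S_r\psi_t,\nu_t\rangle\pi(dt)$ is a bounded linear functional on $\mathbb M$. Also, $|\langle\psi_t-S_r\psi_t,\nu_t\rangle|\le Cr\|\psi_t\|$. So the functional in (i) is a uniform limit on $\mathcal C$ of weakly continuous functions.

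(ii) Put $g^n_t=(\nabla\psi^n_t-\nabla\psi_t)(X^*_t)$. We first show that, for rational $s<T$ and Borel $B\subset(s,T]$,
$$
\mathbb E_s\int_Bg^n_t\,\pi(dt)\to0\quad\text{a.s. and boundedly.} \tag{5.1}
$$
Fix $\omega$, and let $\nu_t$ be the marginals of the conditional law of the path $X^*$ given $\mathcal F_s$. Since $\nabla\psi*\varphi_r=\psi*\nabla\varphi_r$, the map $\psi\mapsto\int_B\langle S_r\nabla\psi_t,\nu_t\rangle\pi(dt)$ is weakly continuous. Moreover,
$$
|\langle\nabla\psi_t-S_r\nabla\psi_t,\nu_t\rangle|\le\|\psi_t\|\big(\nu_t(|x|>1/r)+\kappa_t(r)\big).
$$
Here $\kappa_t(r)=r^\alpha$ if $\mathcal K_t$ has order $\alpha>0$. Otherwise $\kappa_t(r)=\|\rho_t-\rho_t*\varphi_r\|_{L^1}$, where $\rho_t$ is the density of $\nu_t$. For a.e. $\omega$, the bracket tends to zero in $L^2(B,\pi)$ as $r\downarrow0$. As in (i), this proves (5.1).

Next put $K^n_t=\int_0^tg^n_r\,dr$. Partition $[0,t]$ into intervals $B_j$ of length at most $\tau$ with rational left endpoints $s_j$, and let $D_j=\int_{B_j}g^n_r\,dr$. By orthogonality of martingale differences,
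$$
\Big\|\sum_j(D_j-\mathbb E_{s_j}D_j)\Big\|_2^2\le\sum_j\Big(\int_{B_j}\|\psi^n_r-\psi_r\|dr\Big)^2\le C\tau .
$$
Together with (5.1), this gives $K^n_t\to0$ in $L^2(\mathbb P)$ for every $t$. The processes $K^n$ are uniformly bounded, so they also tend to zero in $L^2(dt\otimes d\mathbb P)$.

Let $y^n=p^{\psi^n}-p^\psi-K^n$ and $z^n=q^{\psi^n}-q^\psi$. Then
$$
dy^n_t=-\Big\{b_x^\top(y^n_t+K^n_t)+\sum_j\sigma_x^{j\top}z^{n,j}_t\Big\}dt+z^n_t\,dW_t,\qquad y^n_T=-g^n_T-K^n_T .
$$
By Lemma 5.1, $y^n$, $z^n$ and the drift are bounded in $L^2(dt\otimes d\mathbb P)$. By (5.1) with $B=\{T\}$, $\mathbb E_sy^n_T\to0$ in $L^2$. Hence $\limsup_n\|y^n_s\|_2\le C\sqrt{T-s}$ for rational $s<T$.

Use the $L^2$ estimate for backward equations on $[0,s]$, and the Cauchy–Schwarz inequality on $[s,T]$. We obtain
$$\limsup_n\mathbb E\int_0^T(|y^n_t|+|z^n_t|)dt\le C\sqrt{T-s}.$$
Letting $s\uparrow T$ proves (ii), with $\eta_n(t)=L\,\mathbb E(|y^n_t+K^n_t|+|z^n_t|)$ for $t<T$ and $\eta_n(T)=0$. □

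**Proposition 5.3** *As $\varepsilon\downarrow0$, uniformly in $\lambda\in\Sigma$ and $\psi\in\mathcal C$,*
$$
\begin{aligned}
I(\varepsilon,\lambda)-J(u^*)={}&\varepsilon\sum_{i=1}^N\lambda_i\big[J^\psi(u^i)-J^\psi(u^*)\big]\\
&+\int\big[F^\psi_t(m_t)-F^\psi_t(\mu^*_t)-\langle\psi_t,m_t-\mu^*_t\rangle\big]\pi(dt)+o(\varepsilon).
\end{aligned} \tag{5.2}
$$

*Proof* It suffices to argue along an arbitrary sequence $(\varepsilon_n,\lambda^n,\psi^n)$ with $\varepsilon_n\downarrow0$. We omit the index $n$. Put $C_i=\mathbb E[\xi^i+\int\psi_t(X^i_t)\pi(dt)]$. By Lemma 4.1, $C_i=J^\psi(u^i)+O(\varepsilon)$. Also,
$$
I(\varepsilon,\lambda)-J(u^*)+\int\langle\psi_t,m_t-\mu^*_t\rangle\pi(dt)=C_0-J^\psi(u^*)+\varepsilon\sum_{i=1}^N\lambda_i(C_i-C_0).
$$
It remains to expand $C_0-J^\psi(u^*)$.

For $\phi=b,\sigma,f,h$, put $\hat\phi(t)=\phi(t,X^*_t,m_t,u^*_t)-\phi(t)$ and write
$$\phi(t,X^0_t,m_t,u^*_t)-\phi(t)=\phi_x(t)Y_t+\hat\phi(t)+r^\phi_t .$$
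Comparing $\phi_x$ with difference quotients of step $\sqrt\varepsilon$, and using $|m_t-\mu^*_t|_*\le C\varepsilon$, gives
$$|\phi_x(t,x,m_t,a)-\phi_x(t,x,\mu^*_t,a)|\le C\big(\varpi(\sqrt\varepsilon)+\sqrt\varepsilon\big).$$
Thus $|r^\phi_t|\le C|Y_t|\big(\varpi(|Y_t|)+\varpi(\sqrt\varepsilon)+\sqrt\varepsilon\big)$. By Lemma 4.1, $\sup_t\|r^\phi_t\|_2=o(\varepsilon)$.

By Lemma 4.3(i),
$$\big|\mathbb E[\psi_t(X^0_t)-\psi_t(X^*_t)-\nabla\psi_t(X^*_t)\cdot Y_t]\big|=\varepsilon\|\psi_t\|\,e_n(t),$$
where the measurable functions $e_n$ tend to zero boundedly and $\pi$-a.e. By the Cauchy–Schwarz inequality, the $\pi$-integral of this expression is $o(\varepsilon)$. Consequently,
$$
C_0-J^\psi(u^*)=\mathbb E\Big[\hat h(T)-p_T\cdot Y_T+\int_0^T\big\{(f_x(t)+\nabla\psi_t(X^*_t))\cdot Y_t+\hat f(t)\big\}dt\Big]+o(\varepsilon).
$$
Itô's formula and Lemma 5.1 give
$$
\mathbb E[p_T\cdot Y_T]=\mathbb E\int_0^T\big\{(f_x(t)+\nabla\psi_t(X^*_t))\cdot Y_t+p_t\cdot\hat b(t)+q_t\cdot\hat\sigma(t)\big\}dt+o(\varepsilon).
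$$
Hence $C_0-J^\psi(u^*)=\int[F^\psi_t(m_t)-F^\psi_t(\mu^*_t)]\pi(dt)+o(\varepsilon)$, which proves (5.2). □

## 6 Proof of Theorem 3.5

We use two classical results.

* *Measurable selection* [5, Theorem III.22]. A set-valued map from a complete finite measure space to a Polish space, with measurable graph and nonempty values, has a measurable selection.
* *The Kakutani–Fan–Glicksberg theorem* [10]. A set-valued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point, if its graph is closed and its values are nonempty and convex.

*Step 1: the subgradient map.* Abbreviate $D^\psi_t(\nu)=(F^\psi_t)^\diamond(\mu^*_t;\nu-\mu^*_t)$. Fix a countable $\mathcal W_2$-dense set $\mathcal D\subset\mathcal P_2$. In Definition 2.2 it suffices to use rational $\varepsilon$, and $\theta'=r(\nu'-\mu^*_t)$ with $r$ rational and $\nu'\in\mathcal D$. So $D^\psi_t(\nu)$ is measurable in $t$ and continuous in $\nu$. Likewise, membership in $\partial F^\psi_t(\mu^*_t)$ can be tested with $\nu\in\mathcal D$.

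For $\psi\in\mathcal C$, let $\mathcal S(\psi)$ be the set of multipliers $\chi$ such that
$$\|\chi_t\|\le c^\psi(t)\quad\text{and}\quad\chi_t\in\partial F^\psi_t(\mu^*_t),\qquad\pi\text{-a.e.}$$
By Lemma 5.1, it is a convex subset of $\mathcal C$.

The graph of $\mathcal S$ is closed. Indeed, let $\psi^n\to\psi$ and $\chi^n\to\chi$ with $\chi^n\in\mathcal S(\psi^n)$. By Lemmas 2.3(i) and 5.2(ii), for each Borel set $B$ and each $\nu\in\mathcal D$,
$$
\int_B\|\chi^n_t\|\,d\pi\le\int_B(c^\psi+\eta_n)\,d\pi,\qquad\int_B\langle\chi^n_t,\nu-\mu^*_t\rangle\,d\pi\le\int_B\big(D^\psi_t(\nu)+C_\nu\eta_n(t)\big)d\pi .
$$
We pass to the limit, using weak lower semicontinuity in the first inequality and Lemma 5.2(i) in the second. As $B$ and $\nu$ are arbitrary, $\chi\in\mathcal S(\psi)$.

*Step 2: a fixed point.* Fix $u^1,\dots,u^N$ and $\varepsilon$. To $(\psi,\lambda)\in\mathcal C\times\Sigma$ associate all pairs $(\chi,\lambda')\in\mathcal S(\psi)\times\Sigma$ such that
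$$
\int\langle\chi_t,m^{\varepsilon,\lambda}_t-\mu^*_t\rangle\pi(dt)=\int D^\psi_t(m^{\varepsilon,\lambda}_t)\pi(dt),\qquad\sum_{i=1}^N\lambda'_iJ^\psi(u^i)=\min_{1\le i\le N}J^\psi(u^i). \tag{6.1}
$$
This set is convex. It is nonempty by Lemma 2.3(ii) and measurable selection in $L^2(\gamma)$, since the conditions imposed on $\chi_t$ are countably many measurable ones.

All terms in (6.1) are jointly continuous in $(\psi,\lambda,\chi,\lambda')$, by Lemmas 2.3(i), 4.1 and 5.2. With Step 1, this shows that the graph is closed. There is therefore a fixed point $(\psi^\varepsilon,\lambda^\varepsilon)$.

*Step 3: proof of* (i) *and* (ii). Choose $\varepsilon_n\downarrow0$ such that $\psi^n=\psi^{\varepsilon_n}$ converges to some $\psi\in\mathcal C$. By Step 1, $\psi\in\mathcal S(\psi)$. Let $m^n$ be the flow associated with $(\varepsilon_n,\lambda^{\varepsilon_n})$. Lemma 4.2, (5.2) and (6.1) give
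$$
0\le\min_{1\le i\le N}J^{\psi^n}(u^i)-J^{\psi^n}(u^*)+\int\frac{F^{\psi^n}_t(m^n_t)-F^{\psi^n}_t(\mu^*_t)-D^{\psi^n}_t(m^n_t)}{\varepsilon_n}\,\pi(dt)+o(1).
$$
Replacing $\psi^n$ by $\psi$ in the integral changes it by at most $C\int\eta_n\,d\pi$, which tends to zero. The new integrand is bounded by $Cc^\psi(t)$. Its upper limit is nonpositive $\pi$-a.e., by Lemmas 4.3(ii) and 2.3(iii). Fatou's lemma and Lemma 5.2(i) now yield $J^\psi(u^i)\ge J^\psi(u^*)$ for all $i$.

We have shown that the closed sets
$$\{\psi\in\mathcal C:\ \psi\in\mathcal S(\psi),\ J^\psi(u)\ge J^\psi(u^*)\},\qquad u\in\mathcal U_{ad},$$
have the finite intersection property. Since $\mathcal C$ is compact, they have a common point $\psi$. This proves (i) and (ii).

*Step 4: spike variations.* The rest of the proof uses only (ii), and applies the method of [13] to $J^\psi$. Fix $a\in U$ and a progressive set $\Gamma$ on which $\delta b(t,a)$, $\delta\sigma(t,a)$ and $\delta f(t,a)$ are bounded. Divide $[0,T]$ into intervals $E_1,\dots,E_n$ of length $\tau=T/n$.

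Let $v^l$ equal $a$ on $\Gamma\cap(E_l\times\Omega)$ and $u^*$ elsewhere. This control is admissible. For $Y^l=\bar X^{v^l}-X^*$ and every $r\ge2$, Gronwall's lemma gives
$$
\big\|\sup_t|Y^l_t|\big\|_r\le C_r\sqrt\tau,\qquad\text{and}\qquad\big\|\sup_t|Y^l_t|\big\|_r\le C_r\tau\ \text{ if }\delta\sigma=0\text{ on }\Gamma. \tag{6.2}
$$

Equation (3.1) reads $dp_t=\nabla\Phi_t(X^*_t)dt+q_tdW_t$, with $p_T=-\nabla\Phi_T(X^*_T)$. Itô's formula for $p\cdot Y^l$ therefore gives
$$
J^\psi(v^l)-J^\psi(u^*)=\mathbb E\int R_t(Y^l_t)\pi(dt)-\mathbb E\int_0^T\big[H(t,\bar X^{v^l}_t,v^l_t)-H(t,\bar X^{v^l}_t,u^*_t)\big]dt,
$$
where the arguments $\mu^*_t,p_t,q_t$ are omitted. The last integrand equals
$$\mathbf 1_{E_l}\mathbf 1_\Gamma\big\{\delta H(t,a)+O\big((1+|p_t|+|q_t|)|Y^l_t|\big)\big\}.$$
For any $\Lambda\in L^2(dt\otimes d\mathbb P)$, the Cauchy–Schwarz inequality and (6.2) show that
$$
\sum_l\mathbb E\int_{E_l}|\Lambda_t|\,|Y^l_t|\,dt=O(\sqrt\tau). \tag{6.3}
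$$
Summing over $l$ and using (ii), we obtain
$$
\mathbb E\int_0^T\mathbf 1_\Gamma\,\delta H(t,a)\,dt\le\sum_l\mathbb E\int R_t(Y^l_t)\pi(dt)+o(1). \tag{6.4}
$$

*Step 5: proof of* (iii). Suppose that $\delta\sigma=0$ on $\Gamma$. By Assumption 3.1(i) and (6.2), the parts of $R_t$ coming from $H$ and $h$ contribute $o(\tau)$ to each term of the sum in (6.4), uniformly in $l$.

For the part coming from $\psi_t$, fix $t$ and a small $\eta>0$. At most $\eta/\tau+2$ intervals $E_l$ meet $[t-\eta,t]$, and each contributes at most $C\tau\|\psi_t\|$. For all other $l$, we have $Y^l_t/\tau\in\mathcal Z_t(C\eta^{-1/2})$. By Lemma 4.3(i), their total contribution tends to zero.

Letting $\eta\downarrow0$, we see that the sum over $l$ tends to zero for $\pi$-a.e. $t$. It is bounded by $C\|\psi_t\|$, so dominated convergence gives
$$\mathbb E\int_0^T\mathbf 1_\Gamma\,\delta H(t,a)\,dt\le0.$$
Taking $\Gamma=\{\delta H>0,\ \delta\sigma=0,\ |\delta b|+|\delta f|\le j\}$ for $j\ge1$ proves (iii).

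*Step 6: proof of* (iv). Let Assumption 3.3 hold, and let $A$ be an upper Hessian. With $q_T=0$ and $Q_T=0$, the process
$$\Lambda_t=1+\|\psi_t\|+|A_t|+|p_t|+|q_t|+|P_t|+|Q_t|$$
belongs to $L^2(\pi\otimes\mathbb P)$. Put
$$e_t(r)=\sup_{0<|y|\le r}|y|^{-2}\big(R_t(y)-\tfrac12A_t[y]\big)^+.$$
Then $e_t(r)\le C\Lambda_t$, and $e(r)\to0$ in $L^2(\pi\otimes\mathbb P)$ as $r\downarrow0$. For all $y$,
$$R_t(y)\le\tfrac12A_t[y]+e_t(r)|y|^2+Cr^{-1}\Lambda_t|y|^3 .$$
By (6.2), the last two terms contribute at most $C\|e(r)\|_{L^2}+Cr^{-1}\sqrt\tau$ to the sum in (6.4). Choosing $r=\tau^{1/4}$, we get
$$
\mathbb E\int_0^T\mathbf 1_\Gamma\,\delta H(t,a)\,dt\le\frac12\sum_l\mathbb E\int A_t[Y^l_t]\,\pi(dt)+o(1). \tag{6.5}
$$

For $\phi=b,\sigma$, the corresponding coefficient of $Y^l$ is
$$\phi_x(t)Y^l_t+\mathbf 1_{E_l}\mathbf 1_\Gamma\,\delta\phi(t,a)+O\big(|Y^l_t|\wedge|Y^l_t|^2+\mathbf 1_{E_l}|Y^l_t|\big).$$
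Apply Itô's formula to $P_t[Y^l_t]$. The stochastic integrals are martingales by (6.2). By (3.2), the terms quadratic in $Y^l$ that involve $b_x$ and $\sigma_x$ cancel. Hence
$$
\mathbb E\int A_t[Y^l_t]\pi(dt)=-\mathbb E\int_{E_l}\mathbf 1_\Gamma\operatorname{tr}(\delta\sigma^\top P_t\,\delta\sigma)\,dt+O\Big(\mathbb E\int_0^T\Lambda_t\big(|Y^l_t|^3+\mathbf 1_{E_l}|Y^l_t|\big)dt\Big).
$$
By (6.2) and (6.3), the errors sum to $O(\sqrt\tau)$. Substituting in (6.5) and letting $n\to\infty$ gives
$$
\mathbb E\int_0^T\mathbf 1_\Gamma\Big\{\delta H(t,a)+\tfrac12\operatorname{tr}\big(\delta\sigma(t,a)^\top P_t\,\delta\sigma(t,a)\big)\Big\}dt\le0 .
$$
Finally, let $\Gamma$ be the set where the expression in braces is positive and $|\delta b|+|\delta\sigma|+|\delta f|\le j$. This set is null for every $j\ge1$, which proves (3.3). □

## References

1. Bahlali, K., Mezerdi, B., Ouknine, Y.: The maximum principle for optimal control of diffusions with non-smooth coefficients. Stoch. Stoch. Rep. **57**, 303–316 (1996)
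2. Buckdahn, R., Djehiche, B., Li, J.: A general stochastic maximum principle for SDEs of mean-field type. Appl. Math. Optim. **64**, 197–216 (2011)
3. Buckdahn, R., Li, J., Ma, J.: A stochastic maximum principle for general mean-field systems. Appl. Math. Optim. **74**, 507–534 (2016)
4. Carmona, R., Delarue, F.: Probabilistic Theory of Mean Field Games with Applications I. Springer, Cham (2018)
5. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
6. Clarke, F.H.: The maximum principle under minimal hypotheses. SIAM J. Control Optim. **14**, 1078–1091 (1976)
7. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
8. Höfer, F., Soner, H.M.: Optimal control and potential games in the mean field. arXiv:2408.00733 (2024)
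9. Ioffe, A.D.: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Program. **58**, 137–145 (1993)
10. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170–174 (1952)
11. Krylov, N.V.: Controlled Diffusion Processes. Springer, New York (1980)
12. Michel, P., Penot, J.-P.: Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes. C. R. Acad. Sci. Paris Sér. I **298**, 269–272 (1984)
13. Peng, S.: A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. **28**, 966–979 (1990)
14. Spille, J.B., Stannat, W.: A novel approach to Peng's maximum principle for McKean–Vlasov stochastic differential equations. arXiv:2602.12006 (2026)
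15. Spille, J.B., Stannat, W.: Peng's maximum principle for McKean–Vlasov stochastic differential equations with common noise. arXiv:2606.06193 (2026)
16. Urrea, F., Treumún, E.: Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces. arXiv:2609.17197 (2026)
17. Yong, J., Zhou, X.Y.: Stochastic Controls: Hamiltonian Systems and HJB Equations. Springer, New York (1999)
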